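# Matrix Sketching in Linear Bandits: Near-Linear Time, Tail-Adaptive Space, and a Tight Deterministic Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sketching lowers the cost of linear bandits in high dimension $d$. For an error parameter $\epsilon$, the Dyadic Block Sketching method of Wen et al. has regret $\tilde O(\sqrt{(d+\epsilon)l_BT})$, with $O(dl_B)$ space and $O(dl_B)$ time per arm. Its sketch size $l_B$ can reach $d$ even when the spectrum decays quickly.

We improve all three bounds. Let $k$ be the least positive integer such that the squared singular values of the played matrix beyond the first $k$ sum to at most $\epsilon k$. Without knowing $k$, and for adaptively chosen decision sets, our randomized algorithm has regret $\tilde O(\sqrt{(k+\epsilon)kT})$. It uses $\tilde O(dk)$ space and $\tilde O(d)$ amortized time per arm, whatever the spectrum. With at most $K$ arms per round, its regret is also $\tilde O(((k+\epsilon)k)^{1/4}\sqrt{KT})$. Both exponents of $\epsilon$ are optimal among dimension-free bounds.

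We also determine the regret–memory trade-off of deterministic algorithms for every spectral profile, up to logarithmic factors in regret and memory. In particular, a deterministic algorithm with $o(dk)$ bits can be forced into linear regret while its played matrix has rank at most $k$.

## 1 Introduction

In the stochastic linear bandit, a learner repeatedly picks an arm $x_t$ from a decision set $\mathcal X_t\subset\mathbb R^d$ and receives a noisy reward with mean $x_t^\top\theta_\star$. OFUL (Abbasi-Yadkori et al., 2011) has regret $\tilde O(d\sqrt T)$ over $T$ rounds. It stores a $d\times d$ matrix and spends order $d^2$ time on each arm.

Kuzborskij et al. (2019) and Chen et al. (2020) replace this matrix by a Frequent Directions (FD) sketch with $l$ rows. The cost falls to $O(dl)$, but the regret bounds become vacuous when $l$ is too small for the data. Wen et al. (2026) let the sketch grow so that its error stays of order $\epsilon$. Their algorithm, DBSLinUCB, has sublinear regret on every stream, although on full-rank data its cost can return to $d^2$. Yang et al. (2026) avoid this growth by clustering the arms, which requires a fixed arm set known in advance.

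**Motivation.** Wen et al. leave two questions open. Can the sketch size follow the spectral tail rather than the Frobenius norm? What is the least complexity at which a given regret can be guaranteed without prior knowledge?

**Contributions.** We answer the first question. We answer the second for running time and for the memory of deterministic algorithms.

- *Lower regret with tail-adaptive space.* The dimension disappears from the regret bound. Up to logarithmic factors, the space is that of the smallest FD sketch whose tail guarantee is at most $\epsilon$.
- *Time independent of the sketch size.* The total running time is nearly linear in the size of the input. This includes regret $\tilde O(d\sqrt T)$ on full-rank, adaptively chosen streams.
- *A fourth root for few arms.* With $K$ arms, the exponent of $\epsilon$ falls from $1/2$ to $1/4$. Even $\tilde O(d)$ space then gives sublinear regret.
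- *Matching lower bounds.* Both exponents are optimal. For deterministic algorithms with about $dm$ bits, the optimal regret is $\sqrt T\min_{k\le m}(k+\|X-X_{[k]}\|_F)$, where $X$ is the played matrix.

| Algorithm | Regret | Amortized time per arm | Space |
|---|---|---|---|
| OFUL | $d\sqrt T$ | $d^2$ | $d^2$ |
| DBSLinUCB-FD | $(1+\epsilon)^{3/2}(d+l_B)\sqrt T$ | $dl_B$ | $dl_B$ |
| DBSLinUCB-RFD | $\sqrt{(d+\epsilon)l_BT}$ | $dl_B$ | $dl_B$ |
| **Corollary 1** | the smaller of $\sqrt{(k_\epsilon+\epsilon)k_\epsilon T}$ and $((k_\epsilon+\epsilon)k_\epsilon)^{1/4}\sqrt{KT}$ | $d$ | $dk_\epsilon$ |

*Table 1. Logarithmic factors are omitted. For the same played matrix, $k_\epsilon\le\min\{d,2l_B\}$ (Section 2.3).*

**Organization.** Section 2 fixes the setting. Section 3 builds the sketch, Section 4 applies it to bandits, and Section 5 gives the lower bounds. Section 6 concludes. The appendices contain further related work and all proofs.

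## 2 Preliminaries

**Notations.** We write $|A|$ for a determinant and $\|x\|_A^2=x^\top Ax$. The *played matrix* $X\in\mathbb R^{T\times d}$ has rows $x_t^\top$. Its best approximation of rank at most $k$ is $X_{[k]}$, and its tail is
$$\rho_k(X)=\|X-X_{[k]}\|_F .$$
Deleting rows cannot increase $\rho_k$. We fix $T\ge2$ and $\delta\in(0,1/2]$, and put $\iota=\ln(16T/\delta)\ge4$. The notation $\tilde O$ hides factors polylogarithmic in $d,K,T,1/\delta$.

### 2.1 Frequent Directions

FD with $l$ rows has covariance error at most $\Delta(l)=\min_{0\le k<l}\rho_k(X)^2/(l-k)$ (Liberty, 2013; Ghashami et al., 2016). Define
$$k_\epsilon=\min\{k\ge1:\rho_k(X)^2\le\epsilon k\}.$$
If $\Delta(l)\le\epsilon$ then $l\ge k_\epsilon$, and conversely $\Delta(2k_\epsilon)\le\epsilon$. So $k_\epsilon$ is within a factor of two of the smallest size that this guarantee allows in hindsight.

### 2.2 Linear Bandits

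Each $\mathcal X_t$ contains at most $K$ vectors of norm at most $1$, and $\|\theta_\star\|_2\le1$. The reward is $r_t=x_t^\top\theta_\star+\eta_t$, where $\eta_t$ is $1$-subgaussian conditionally on everything before it. General bounds $L,H,R$ on the arms, parameter and noise reduce to this case: divide arms by $L$ and rewards by $\max\{LH,R\}$.

The environment may adapt to $\theta_\star$ and to past arms and rewards, but it does not see the learner's private coins. The learner knows $T$ and $K$. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_\star-x_t^\top\theta_\star\Big).$$
The current decision set is read-only input. Unless bits are mentioned, space counts real numbers, and time counts arithmetic operations and random draws.

### 2.3 Sketch-based Linear Bandits

Table 1 quotes Theorems 3 and 4 of Wen et al. with unit regularization. Their sketch has blocks of sizes $l_0,2l_0,\dots,l_B=2^Bl_0$. Each block has either rank at most its sketch size or squared Frobenius norm below $\epsilon l_0$. Hence
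$$\rho_{2l_B}(X)^2\le(B+1)\epsilon l_0\le\epsilon l_B,$$
and so $k_\epsilon\le2l_B$. Once their method switches to exact updates, we read $l_B$ as $d$.

**Current Limitations.** The gap between these sizes can be large. Suppose $X$ has full rank, unit rows, and squared singular values of order $Te^{-i}$. For $\epsilon=1$ we have $k_\epsilon=O(\log T)$, while $l_B$ can equal $d$. Moreover, FD-based methods multiply every arm by the whole sketch, so extra space always costs extra time.

## 3 Thinned Row Sketching

### 3.1 Algorithm Descriptions

**High-Level Ideas.** The sketch has an integer size $l\ge1$ and a tolerance $\kappa\ge l$. It samples rows according to their leverage, and it deliberately tracks only a fraction $c$ of the covariance matrix. Set
$$\lambda=\kappa\iota,\qquad c=\frac{l}{4\kappa\iota},\qquad W=2^{16}\kappa\iota^2 .$$
The factor $c$ lengthens the Newton steps of Section 4, which produces the fourth root. Leverage scores are estimated from a few random probes, so a query does not read the whole sketch.

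**Data Structure.** The sketch represents a matrix $P$, initially $\lambda I$, through an implicit factor $F$ with $FF^\top=P^{-1}$. Let
$$J=\lceil\log_2 4T\rceil,\quad \Lambda=\lceil2\log_2(16KTJ/\delta)\rceil,\quad Q=50\Lambda Jl^2,\quad n=\lceil10^4\sqrt{Q\Lambda}\rceil=\tilde O(l).$$
It keeps a *pool* of probes $Fg_1,\dots,Fg_n$, where the $g_i$ are independent standard Gaussian vectors. The probes are updated whenever $F$ changes. A fresh pool is drawn after every $l^2$ queries.

> **Algorithm 1: Thinned Row Sketching $(l,\kappa)$**
>
> **Query$(x)$.** For $i=2,\dots,J-1$, run the following test.
> 1. Pick $50\Lambda$ probes uniformly, with replacement.
> 2. For each picked probe $p$, form the bit $\mathbf 1\{(x^\top p)^2\ge2^{-i}/128\}$ and flip it independently with probability $1/4$.
> 3. If more than half of the bits are $1$, return $w(x)=2^{-i}$.
>
> If no test returns, return $w(x)=2^{-J}$.
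>
> **Insert$(x_t)$**, where $w_t=w(x_t)$ was computed for the current $P$.
> 1. Draw $\xi_t\sim\mathrm{Bernoulli}(lw_t/\kappa)$ and set $P\leftarrow P+\xi_tx_tx_t^\top/(4\iota w_t)$.
> 2. If the values $w_t$ of all inserted rows sum to more than $W$, report *overflow* and stop.

We always have $0<w(x)\le1/4$. The expected increment of $P$ is $c\,x_tx_t^\top$.

### 3.2 Analysis

**Theorem 1 (Sketch guarantee).** *Consider an adaptive run with at most $T$ sketches, $T$ insertions and $KT$ queries in total, all on vectors of norm at most $1$. With probability at least $1-\delta$, every sketch has the following properties.*

1. *Every answer satisfies*
$$\|x\|_{P^{-1}}^2\le w(x)\le512\|x\|^2_{P^{-1}}+1/T.\tag{1}$$
2. *At most $3lW/\kappa=O(l\iota^2)$ rows are sampled.*
3. *The sketch does not overflow as long as the matrix $Y$ of its inserted rows has $\rho_l(Y)\le\kappa$.*
4. *It occupies $\tilde O(dl)$ space and applies $P^{-1}$ to a vector in $\tilde O(dl)$ time. Any $N$ queries and insertions take $\tilde O(d(N+l^2))$ time in total.*

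The proof is in Appendix C. By item 3, an overflow certifies that the tail exceeds $\kappa$. This lets the learner adapt to the spectrum without computing it.

## 4 Application to Linear Bandits

### 4.1 Algorithm and Regret Guarantee

A *schedule* is a nondecreasing sequence of integers $(l_j)_{j\ge0}$ with $1\le l_j\le2^j$. Stage $j$ uses a new sketch with $(l,\kappa)=(l_j,2^j)$.

**Estimator.** Since $P$ is not an additive approximation of the covariance matrix, we cannot substitute it into the ridge formula. We use it as a preconditioner instead, and take one Newton step on the residuals at the end of each batch of rounds.

> **Algorithm 2: TRS-Lin**
>
> For $j=0,1,\dots$, start Algorithm 1 with $(l,\kappa)=(l_j,2^j)$. Set $\theta=b=0$, $\beta^2=100\iota W$ and $\gamma=\sqrt{KT}/\beta$. Repeat the following steps until the sketch overflows or round $T$ ends.
>
> 1. If $K>\kappa$, query every arm and play a maximizer $x_t$ of $x^\top\theta+\beta\sqrt{w(x)}$.
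> 2. If $K\le\kappa$, let $\hat x$ maximize $x^\top\theta$. Play each $x\ne\hat x$ with probability $\pi_t(x)=1/(K+\gamma(\hat x-x)^\top\theta)$, and play $\hat x$ with the remaining probability. Query the played arm.
> 3. Observe $r_t$, set $b\leftarrow b+(r_t-x_t^\top\theta)x_t$, and insert $x_t$.
> 4. If $\xi_t=1$, or the values $w_t$ of the current batch sum to at least $1/4$, close the batch. That is, set $\theta\leftarrow\theta+P^{-1}b$ and $b\leftarrow0$.

**Confidence Ellipsoid.** Let $\theta_t$ and $P_t$ be the values at the start of round $t$. The same estimator supplies an ellipsoid for step 1 and a prediction-error bound for step 2.

**Theorem 2 (Confidence ellipsoid and prediction error).** *With probability at least $1-\delta$, in every stage and in every round $t$ of that stage,*
$$\|\theta_t-\theta_\star\|_{P_t}\le\beta,\qquad\text{and}\qquad\sum_{s\text{ in the stage}}\big(x_s^\top(\theta_s-\theta_\star)\big)^2\le3\beta^2=O(\kappa\iota^3).$$

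**Regret Bound and Complexity.** The main result holds for every schedule.

**Theorem 3 (Main theorem).** *Let $j_\star$ be the least $j$ with $\rho_{l_j}(X)\le2^j$. Put $\kappa_\star=2^{j_\star}$ and $l_\star=l_{j_\star}$. With probability at least $1-\delta$, TRS-Lin satisfies*
$$\mathrm{Regret}_T=O\Big(\iota^{5/2}\sqrt{T\,\kappa_\star\min\{\kappa_\star,K\}}\Big),$$
*uses $\tilde O(dl_\star)$ space, and runs in total time $\tilde O\big(d\sum_t|\mathcal X_t|\big)$.*

Up to logarithmic factors, this is the time needed to read the decision sets. Two schedules are of particular interest.

**Corollary 1 (Prescribed error).** *For $\epsilon>0$, take $l_j=\lceil\min\{2^j,4^j/\epsilon\}\rceil$. Then the space is $\tilde O(dk_\epsilon)$, and*
$$\mathrm{Regret}_T=\tilde O\Big(\min\Big\{\sqrt{(k_\epsilon+\epsilon)k_\epsilon T},\ \big((k_\epsilon+\epsilon)k_\epsilon\big)^{1/4}\sqrt{KT}\Big\}\Big).$$

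**Corollary 2 (Prescribed space).** *For an integer $m\ge1$, take $l_j=\min\{2^j,m\}$. Then the space is $\tilde O(dm)$, and*
$$\kappa_\star\le2\min_{1\le k\le m}\big(k+\rho_k(X)\big).$$
*On every stream, $m=d$ gives regret $\tilde O(\min\{d,\sqrt{dK}\}\sqrt T)$, and $m=1$ gives regret $\tilde O(\sqrt K\,T^{3/4})$.*

The proofs are in Appendix D.

### 4.2 A Deterministic Variant

Running the same stages with FD gives a deterministic algorithm. It has neither the near-linear time nor the fourth root. We count its memory in bits, so that it can be compared with the lower bound.

**Theorem 4 (Deterministic regret bound).** *For every schedule, there is a deterministic learner that keeps $O(dl_\star\log(dT))$ bits between rounds and has regret $O(\kappa_\star\sqrt T\log T)$ with probability at least $1-1/T$. Neither bound depends on $K$.*

The algorithm and its analysis are in Appendix D.4.

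## 5 Lower Bounds

A *deterministic $M$-bit learner* has at most $2^M$ states. Its arm is a function of the round number, the state and the decision set. Its next state is a function of these and the reward. Computation and workspace within a round are unrestricted. Finite-precision implementations of the FD-based algorithms in Section 1 are of this form.

Wen et al. argue that particular regret bounds become vacuous when the sketch is too small. The next theorem shows that the regret itself can be made linear, for every deterministic learner.

**Theorem 5 (Linear regret below $dk$ bits).** *Let $1\le k\le d/4$, $s\in(0,1]$ and $M+\log_2T\le10^{-6}dk$. For every deterministic $M$-bit learner, there is a noiseless instance on which*
$$\operatorname{rank}(X)\le k\qquad\text{and}\qquad\mathrm{Regret}_T\ge sT/4 .$$
*The decision sets are fixed in advance, and each contains at most $k+1$ arms, all of norm $s$.*

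The next bound holds regardless of memory and randomization.

**Proposition 1 (Statistical limits).** *Let $h$ be an integer with $1\le h\le\min\{d,\sqrt T\}$. For every learner, there is an instance with expected regret $\Omega(h\sqrt T)$, and a two-armed instance with expected regret $\Omega(\sqrt{hT})$. On both, $\operatorname{rank}(X)\le h$ and $\|X\|_F=h$.*

For $\epsilon=h^2$, these instances have $k_\epsilon=1$. Thus no dimension-free bound can lower the exponents $1/2$ and $1/4$ of $\epsilon$ in Corollary 1.

A *profile* is a sequence $\sqrt T\ge\bar\rho_1\ge\dots\ge\bar\rho_d=0$. Call an instance *admissible* for a learner if its played matrix almost surely satisfies $\rho_k(X)\le\bar\rho_k$ for all $k$. Decision sets may have any finite size. Let $\mathfrak R(M,\bar\rho)$ be the infimum, over deterministic $M$-bit learners, of the worst expected regret on admissible instances. As in the earlier sketching guarantees, the condition concerns the played arms rather than all offered arms.

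**Corollary 3 (The deterministic trade-off).** *There is an absolute constant $C$ with the following property. For any profile and any $1\le m\le d/4$, put $\bar\kappa_m=\min_{1\le k\le m}(k+\bar\rho_k)$. Then*
$$\mathfrak R(M,\bar\rho)\le C\bar\kappa_m\sqrt T\log T\quad\text{if }M\ge Cdm\log(dT),$$
$$\mathfrak R(M,\bar\rho)\ge\bar\kappa_m\sqrt T/C\quad\text{if }M\le10^{-6}dm-\log_2T .$$

The proofs are in Appendix E.

## 6 Conclusion

A linear bandit algorithm can adapt its space to the spectral tail while running in nearly the time needed to read its input. For deterministic algorithms, the resulting regret–memory trade-off is optimal up to logarithmic factors. Randomization goes beyond that trade-off when there are few arms.

The results are theoretical. The constants are large, and the time bound is amortized. We do not determine the optimal memory of randomized algorithms, and we do not claim that the factor $\sqrt K$ is optimal.

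## A More Related Works

**Sketch-based Online Learning.** Online leverage sampling is due to Cohen et al. (2016). Calandriello et al. (2017) use it to precondition online Newton steps. Calandriello et al. (2019) obtain bandit regret in terms of the effective dimension, by resampling from the stored history.

Infrequent updates appear in Abbasi-Yadkori et al. (2011). Step 2 of Algorithm 2 is the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020). The balance between regularization and tail behind our fourth root is already visible in the full-information bound of Luo et al. (2016).

**Estimating Confidence Widths.** Ash et al. (2022) approximate elliptical bonuses by random linear predictors. Protecting internal randomness through differential privacy is the idea of Hassidim et al. (2020). Cherapanamjeri et al. (2023) combine it with subsampling to answer adaptive distance queries. Our query procedure is an instance of that technique.

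**Lower Bounds.** Dagan et al. (2019) and Marsden et al. (2022) derive memory lower bounds from vectors orthogonal to a subspace that is too large to store. Theorem 5 shares this starting point, but argues by counting arm-selection rules.

Without resource limits, Jin (2026) shows that the minimax regret for adaptive decision sets is $\tilde\Theta(K^{1/4}\sqrt{dT})$ when $2\le K\le d$ and $T\ge d^2$. That dependence on $K$ is better than ours, but the algorithm maintains exponentially many experts.

## B Technical Tools

Each inequality in (P1)–(P3) holds for all partial sums simultaneously, with probability at least $1-e^{-\iota}$.

**(P1)** If $Y_t\in[0,R]$ is adapted with conditional mean $\mu_t$, then
$$\sum Y_t\le2\sum\mu_t+R\iota,\qquad\sum\mu_t\le2\sum Y_t+2R\iota .$$
These follow from Ville's inequality and the conditional bounds $\mathbb Ee^{Y_t/R}\le e^{(e-1)\mu_t/R}$ and $\mathbb Ee^{-Y_t/R}\le e^{-(1-1/e)\mu_t/R}$.

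**(P2)** If $z_t$ is determined before $\eta_t$, then $2\sum\eta_tz_t\le\frac14\sum z_t^2+8\iota$. Apply Ville's inequality to $\exp(\frac14\sum\eta_tz_t-\frac1{32}\sum z_t^2)$.

**(P3)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Start the sums at a stopping time at which $V\succ0$ is known, and let $G=\sum x_tx_t^\top$. Then
$$\Big\|\sum\eta_tx_t\Big\|^2_{(V+G)^{-1}}\le\ln\frac{|V+G|}{|V|}+2\iota .$$

We also use a deterministic bound. Suppose $Y$ has at most $T$ rows of norm at most $1$, and $0<a\le1$. Treating the top $k$ eigenvalues separately gives
$$\ln|I+aY^\top Y|\le k\iota+a\rho_k(Y)^2.\tag{2}$$

A procedure is *$(\varepsilon,\delta')$-private* if replacing one element of its input changes the probability $p$ of any output event to at most $e^\varepsilon p+\delta'$. We use two results in the form given by Hassidim et al. (2020, Theorems 2.6 and 2.7).

**(D1)** (Dwork et al., 2010.) For $\varepsilon_0,\delta'\in(0,1]$, the adaptive composition of $Q$ procedures that are each $(\varepsilon_0,0)$-private is $\big(\varepsilon_0\sqrt{2Q\ln(1/\delta')}+2Q\varepsilon_0^2,\ \delta'\big)$-private.

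**(D2)** (Dwork et al., 2015; Bassily et al., 2016.) Let $0<\varepsilon<1/3$, $0<\delta'<\varepsilon/4$ and $n\ge\varepsilon^{-2}\log(2\varepsilon/\delta')$. Suppose an $(\varepsilon,\delta')$-private procedure receives $n$ i.i.d. samples and outputs a predicate. Except with probability $\delta'/\varepsilon$, the empirical and population means of that predicate differ by less than $10\varepsilon$.

**Failure probabilities.** We show below that (1) fails with probability at most $\delta/2$. The rest of the proofs of Theorems 1–3 uses seven events per stage and one per batch, each failing with probability at most $e^{-\iota}$. There are at most $T$ stages and $T$ batches. So all three theorems hold on one event of probability at least $1-\delta/2-8Te^{-\iota}=1-\delta$.

Whenever the range of a variable in (P1) relies on (1), we set that variable to zero in rounds where (1) fails. This is known before $\xi_t$ is drawn, and it changes nothing on the event above.

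## C Omitted Proofs for Section 3

We prove the four items of Theorem 1 in order.

**Accuracy of the answers.** Condition on everything before a given pool is drawn, and regard $(g_1,\dots,g_n)$ as a private input. Each flipped bit equals $1$ with probability
$$\frac14+\frac1{2n}\sum_{a=1}^n\phi(g_a),\qquad\phi(g)=\mathbf 1\{(x^\top Fg)^2\ge2^{-i}/128\}.$$
This probability lies in $[1/4,3/4]$ and changes by at most $1/(2n)$ when one $g_a$ is replaced. So each bit is $(2/n,0)$-private.

The environment, the sampled rows and the factor $F$ depend on the pool only through these bits, of which there are at most $Q$. Put $\delta'=2^{-\Lambda}$. By (D1) and the choice of $n$, the predicate of any fixed test in the pool's lifetime is the output of a $(1/100,\delta')$-private procedure. If that test never occurs, we output the zero predicate.

Since $n\ge10^4\Lambda$, (D2) applies. Except with probability $100\delta'$, the empirical mean of $\phi$ is within $0.1$ of its Gaussian mean.

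Let $q=\|x\|_{P^{-1}}^2$. For a fresh $g$, we have $x^\top Fg\sim\mathcal N(0,q)$. With $Z$ standard normal:

- If $q>2^{-i-1}$, the Gaussian mean is at least $\Pr(|Z|\ge1/8)\ge0.9$. Each bit then has mean at least $0.6$.
- If $q\le2^{-i}/512$, the Gaussian mean is at most $\Pr(|Z|\ge2)\le0.05$. Each bit then has mean at most $0.4$.

By Hoeffding's inequality, test $i$ returns in the first case and does not return in the second, except with probability $e^{-\Lambda}\le\delta'$. A union bound over at most $(KTJ)^2$ pairs of a pool and a test position gives failure probability at most $101\delta'(KTJ)^2\le\delta/2$.

Suppose no test fails and the answer is $2^{-i}$. If $i=2$, then $q\le1/\lambda\le2^{-i}$. Otherwise test $i-1$ did not return, so again $q\le2^{-i}$. For the other direction, either test $i$ returned, so that $2^{-i}<512q$, or $i=J$, so that $2^{-i}\le1/T$. This proves (1).

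**Number of rows.** We always have $\sum w_t\le W+1/4$. By (P1),
$$\sum\xi_t\le2(l/\kappa)(W+1/4)+\iota\le3lW/\kappa .$$

**No premature overflow.** Index the insertions by $t$, and let $P_t$ be the matrix before insertion $t$. Define
$$q_t=\|x_t\|_{P_t^{-1}}^2,\qquad A_t=\lambda I+c\sum_{s<t}x_sx_s^\top,\qquad C_t=P_t+A_t-\lambda I .$$
Then $C_t\succeq A_t$ and $C_t\succeq P_t$. A determinant is affine along a rank-one direction, so averaging over $\xi_t$ gives
$$\mathbb E\frac{|C_{t+1}|}{|C_t|}=1+2c\|x_t\|^2_{C_t^{-1}}\le\big(1+c\|x_t\|^2_{A_t^{-1}}\big)^2=\frac{|A_{t+1}|^2}{|A_t|^2}.$$
Thus $|C_t/\lambda|\,/\,|A_t/\lambda|^2$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $\ln|P_t/\lambda|\le2\ln|A_t/\lambda|+\iota$ for all $t$.

Suppose the first $t$ inserted rows have $\rho_l\le\kappa$. By (2), $\ln|A_{t+1}/\lambda|\le l\iota+c\kappa^2/\lambda\le2l\iota$. Hence $\ln|P_{t+1}/\lambda|\le5l\iota$.

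This last logarithm is the sum over $s\le t$ of the increments $\xi_s\ln(1+q_s/(4\iota w_s))$. By (1), each increment lies in $[0,1]$ and has conditional mean at least
$$\frac{lw_s}{\kappa}\cdot\frac{q_s}{8\iota w_s}=\frac{cq_s}2 .$$
By (P1), $\frac c2\sum_{s\le t}q_s\le12l\iota$, that is, $\sum_{s\le t}q_s\le96\kappa\iota^2$. Therefore
$$\sum_{s\le t}w_s\le512\cdot96\,\kappa\iota^2+1<W .$$

**Complexity.** Initially $F=\lambda^{-1/2}I$. To add $vv^\top$ to $P$, put
$$\nu=\sqrt{1+v^\top P^{-1}v},\qquad E=I-\frac{(P^{-1}v)v^\top}{\nu(\nu+1)} .$$
With $y=F^\top v$, we have $EF=F(I+yy^\top)^{-1/2}$, and so $(EF)(EF)^\top=(P+vv^\top)^{-1}$.

We store $F$ as a product of these factors, using two vectors for each. By item 2, applying $F$, $F^\top$ or $P^{-1}$ takes $\tilde O(dl)$ time. Applying a new factor $E$ to all probes takes $O(dn)$ time. All sampled rows together therefore cost $\tilde O(dl^2)$.

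A new pool costs $\tilde O(dl^2)$, and at most $1+N/l^2$ pools are drawn. A query costs $O(dJ\Lambda)$. The factors and probes occupy $\tilde O(dl)$ space. ∎

## D Omitted Proofs for Section 4

### D.1 Proof of Theorem 2

Fix a stage, and write
$$u_t=\theta_t-\theta_\star,\qquad z_t=x_t^\top u_t,\qquad\Phi_t=\|u_t\|^2_{P_t},\qquad Y_t=\frac{\xi_tz_t^2}{4\iota w_t}.$$

**One batch.** Within a batch, $u_t=u$ and $P_t=P$ are constant. Let $G=\sum x_tx_t^\top$ and $\zeta=\sum\eta_tx_t$, summed over the batch. The values $w_t$ of a batch sum to at most $1/2$. By (1), $\operatorname{Tr}(P^{-1}G)\le1/2$, and so $G\preceq P/2$. Applying (P3) with $V=P$ gives
$$\|\zeta\|^2_{P^{-1}}\le\tfrac32\|\zeta\|^2_{(P+G)^{-1}}\le\tfrac32\big(\tfrac12+2\iota\big)\le4\iota .$$

Let $P_+\succeq P$ be the matrix when the batch closes. The new error is $u_+=u+P_+^{-1}(\zeta-Gu)$. Since $GP^{-1}G\preceq G/2$,
$$\begin{aligned}
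\|u_+\|^2_{P_+}&\le\|u\|^2_{P_+}+2u^\top\zeta-2u^\top Gu+2\|\zeta\|_{P^{-1}}^2+2\|Gu\|^2_{P^{-1}}\\
&\le\|u\|_P^2+\sum Y_t+2\sum\eta_tz_t-\sum z_t^2+8\iota .
\end{aligned}\tag{3}$$

**Summing over batches.** At most $4W+1$ batches close because of their values $w_t$. At most $3W$ close because a row is sampled.

If $\Phi_t\le\beta^2$, then $z_t^2\le\beta^2w_t$ by (1), so $Y_t\le\beta^2/(4\iota)$. The conditional mean of $Y_t$ is $cz_t^2\le z_t^2/8$. Hence (P1) gives, for all partial sums,
$$\sum Y_t\mathbf 1\{\Phi_t\le\beta^2\}\le\tfrac14\sum z_t^2+\tfrac14\beta^2.\tag{4}$$

We now induct over batches. Initially $\Phi\le\lambda\le\beta^2$. Suppose $\Phi\le\beta^2$ in all batches closed so far. Sum (3) over them and apply (4) and (P2). The next value of $\Phi$ satisfies
$$\Phi+\tfrac12\sum z_t^2\le\lambda+\tfrac14\beta^2+8\iota(7W+2)\le\beta^2 .$$
This proves the first claim. It also bounds the prediction error of the closed batches by $2\beta^2$. An unfinished batch adds at most $\beta^2\sum w_t\le\beta^2/2$. ∎

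### D.2 Proof of Theorem 3

The rows played in any stage form a submatrix of $X$. By item 3 of Theorem 1, the algorithm never goes beyond stage $j_\star$. Fix a stage, and let $x_t^\star$ be an optimal arm in round $t$.

**The case $K>\kappa$.** By Theorem 2 and (1), every arm satisfies $|x^\top u_t|\le\beta\sqrt{w(x)}$. The regret of round $t$ is therefore at most $2\beta\sqrt{w_t}$. By the Cauchy–Schwarz inequality, the regret of the stage is at most
$$2\beta\sqrt{T(W+1)}=O(\iota^{5/2}\kappa\sqrt T).$$

**The case $K\le\kappa$.** We follow the calculation of Foster and Rakhlin (2020). Put $\mathrm{gap}(x)=(\hat x-x)^\top\theta_t$ and $z(x)=x^\top u_t$. Let $\mathbb E_t$ denote the average over $x\sim\pi_t$. Then
$$\mathbb E_t(x_t^\star-x)^\top\theta_\star=\mathbb E_t\,\mathrm{gap}(x)+\mathbb E_tz(x)-z(x_t^\star)-\mathrm{gap}(x_t^\star).$$
The first term is at most $(K-1)/\gamma$. The second is at most $1/\gamma+\frac\gamma4\mathbb E_tz(x)^2$.

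Every arm, including $\hat x$, has $1/\pi_t(x)\le K+\gamma\,\mathrm{gap}(x)$. Hence
$$-z(x_t^\star)\le\frac\gamma4\pi_t(x_t^\star)z(x_t^\star)^2+\frac1{\gamma\pi_t(x^\star_t)}\le\frac\gamma4\mathbb E_tz(x)^2+\frac K\gamma+\mathrm{gap}(x_t^\star).$$
So the conditional expected regret of the round is at most $2K/\gamma+\frac\gamma2\mathbb E_tz(x)^2$.

The variables $z_t^2\mathbf 1\{\Phi_t\le\beta^2\}$ are at most $\beta^2/\lambda\le\beta^2/\iota$. By (P1) and Theorem 2, $\sum\mathbb E_tz(x)^2\le8\beta^2$. The conditional expected regrets therefore sum to at most $6\beta\sqrt{KT}$. Each round has regret in $[0,2]$, so (P1) bounds the regret of the stage by
$$12\beta\sqrt{KT}+2\iota=O(\iota^{3/2}\sqrt{\kappa KT}).$$

**Combining the stages.** Since $\kappa=2^j$, the stage bounds sum geometrically to the stated regret. Only one sketch is stored at a time, so the space is $\tilde O(dl_\star)$.

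A stage takes $\tilde O(\kappa)$ Newton steps, each of cost $\tilde O(dl)$. By item 4 of Theorem 1, a stage that sees $N$ arms takes $\tilde O(d(N+\kappa^2))$ time. Finally, $\|X\|_F\le\sqrt T$ gives $\kappa_\star\le2\sqrt T$. The terms $\kappa^2$ thus sum to $O(T)$, and $T\le\sum_t|\mathcal X_t|$. ∎

### D.3 Proofs of Corollaries 1 and 2

For Corollary 1, write $k=k_\epsilon$. Let $j$ be the least index with $\min\{2^j,4^j/\epsilon\}\ge k$. Then $l_j\ge k$ and $\rho_{l_j}(X)^2\le\epsilon k\le4^j$, so $j_\star\le j$. By minimality, $l_j\le4k$ and $4^j\le4(k+\epsilon)k$. Now apply Theorem 3.

For Corollary 2, fix $k\le m$ and let $j$ be the least index with $2^j\ge k+\rho_k(X)$. Then $l_j\ge k$, so $j_\star\le j$. Also $2^j\le2(k+\rho_k(X))$. The two special cases follow from $\rho_d(X)=0$ and $\rho_1(X)\le\sqrt T$. ∎

### D.4 Proof of Theorem 4

**Algorithm.** Take $\delta=1/T$. In stage $(l,\kappa)=(l_j,2^j)$, now set $\lambda=6\kappa^2/l$ and $\beta=6\kappa\sqrt{\iota/l}$. Maintain a matrix $S$, the vector $b=\sum r_tx_t$ and a counter $\alpha$, all reset at the start of the stage. With $\hat A=\lambda I+S^\top S$, play a maximizer of
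$$x^\top\hat A^{-1}b+\beta\|x\|_{\hat A^{-1}},$$
and append it to $S$.

When $S$ has $4l$ rows, let $\sigma$ be the $2l$-th largest eigenvalue of $S^\top S$, or zero if $2l>d$. Subtract $\sigma$ from every eigenvalue and truncate at zero. Represent the result with fewer than $2l$ rows, and add $\sigma$ to $\alpha$. End the stage when the counter exceeds $2\kappa^2/l$.

**Precision.** Clip rewards to $\pm(1+\sqrt{2\iota})$. This changes nothing except with probability $2Te^{-\iota}$. After each round, round the stored numbers to multiples of $(dT)^{-C}$ for a large absolute constant $C$.

As shown below, $l\le\kappa\le2\sqrt T$. All stored numbers are polynomially bounded, so each needs $O(\log(dT))$ bits. For large $C$, the accumulated perturbation $E$ of $S^\top S$ has nuclear norm at most $1/4$. The accumulated errors in $b$ and in the counter are at most $1$ and $1/(4l)$ respectively.

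**Stopping.** Let $Y$ contain the rows played so far in the stage, and let $\alpha$ denote the exact sum of the shrinkages. Summing the removed matrices gives
$$Y^\top Y+E=S^\top S+D,\qquad0\preceq D\preceq\alpha I,\qquad2l\alpha\le\operatorname{Tr}D\le4l\alpha .$$
Split $\operatorname{Tr}D$ between the top $l$ right singular directions of $Y$ and their complement. This gives $2l\alpha\le l\alpha+\rho_l(Y)^2+1/4$. If $\rho_l(Y)\le\kappa$, the stored counter is therefore at most $2\kappa^2/l$. So the algorithm never goes beyond stage $j_\star$, which proves the memory bound.

**Regret.** Put $A=\lambda I+Y^\top Y$. Whenever an arm is selected, $\alpha\le9\kappa^2/(4l)$. Hence $\|A-\hat A\|_2\le\lambda/2$ and $A\preceq\frac32\hat A$. Also $\rho_{4l}(Y)^2\le\operatorname{Tr}D+1/4\le10\kappa^2$, so (2) gives $\ln|A/\lambda|\le5l\iota$.

Up to the rounding error in $b$,
$$b-\hat A\theta_\star=\sum\eta_tx_t+(A-\hat A-\lambda I)\theta_\star .$$
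By (P3),
$$\|\hat A^{-1}b-\theta_\star\|_{\hat A}\le\sqrt{\tfrac32(5l\iota+2\iota)}+\tfrac32\sqrt\lambda+1\le\beta .$$

Use $q\le2\ln(1+q)$ on $[0,1]$, telescope the determinants of $A$, and treat the last round separately. This gives $\sum\|x_t\|^2_{\hat A^{-1}}\le\frac32(10l\iota+1)\le16l\iota$. By optimism, the stage has regret at most
$$2\beta\sqrt{16l\iota T}=48\kappa\iota\sqrt T .$$
Summing over the stages proves the bound. The total failure probability is at most $3Te^{-\iota}\le1/T$. ∎

## E Omitted Proofs for Section 5

### E.1 Proof of Theorem 5

Let $\Omega=\{\pm d^{-1/2}\}^d$, $N=dk$ and $a=2^{-13}$. The hypothesis implies $N\ge10^6$. All arms will lie in $s\Omega$, and we suppress the factor $s$ until the last step.

Each pair of a round and a state defines a *rule* $f$, which selects an element from every nonempty subset of $\Omega$. There are at most $T2^M$ rules. We will find one subspace of dimension at most $k$ in which every rule can be made to play.

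**Step 1: most vectors can be selected.** For a rule $f$ and $v\in\Omega$, define
$$G_v=\{(y_1,\dots,y_k)\in\Omega^k:f(\{v,y_1,\dots,y_k\})=v\}.$$
Call $v$ *selectable* if $G_v$ has uniform measure at least $e^{-aN}$. Let $p$ be the fraction of vectors that are not selectable.

Draw $y_0,\dots,y_k$ independently and uniformly from $\Omega$, and offer them to $f$. If none is selectable, then some $y_i$ is both selected and not selectable. For each fixed $i$, this has probability at most $pe^{-aN}$. Thus $p^{k+1}\le(k+1)pe^{-aN}$, which gives
$$p^k\le(k+1)e^{-aN}.\tag{5}$$

**Step 2: the other arms can be nearly prescribed.** Fix a selectable $v$. For uniform $U=(u_1,\dots,u_k)\in\Omega^k$, let $H$ be the Hamming distance from $U$ to $G_v$, counted over all $N$ signs. McDiarmid's inequality gives
$$e^{-aN}\le\Pr(H=0)\le e^{-2(\mathbb EH)^2/N},$$
so $\mathbb EH\le N/128$. A second application gives $\Pr(H>N/64)\le e^{-aN}$.

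Each changed sign contributes $4/d$ to the squared Euclidean distance. Hence, except with probability $e^{-aN}$, some $(y_1,\dots,y_k)\in G_v$ satisfies $\sum_i\|y_i-u_i\|_2^2\le k/16$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^k\|y_i-u_i\|_2\le k/4.\tag{6}$$

**Step 3: one choice works for all rules.** Draw $v_1,\dots,v_k,u_1,\dots,u_k$ independently and uniformly from $\Omega$. Say that a rule is *defeated* if it selects some $v_j$ from a set $\{v_j,y_1,\dots,y_k\}$ that satisfies (6).

By (5), and by Step 2 applied to the first selectable $v_j$, a fixed rule is undefeated with probability at most $(k+2)e^{-aN}$. Since $k+2\le N\le e^{2\cdot10^{-5}N}$, some rule is undefeated with probability at most
$$T2^M(k+2)e^{-aN}\le e^{-10^{-4}N}<1/2 .$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_k)$. Then $\mathbb E\sum_i\|\Pi u_i\|_2^2\le k^2/d\le k/4$. By Markov's inequality, this sum exceeds $k/2$ with probability at most $1/2$. We can therefore fix the vectors so that every rule is defeated and $\sum_i\|\Pi u_i\|_2^2\le k/2$.

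**Step 4: the instance.** Simulate the learner. In round $t$, offer a set $\{v_{j_t},y_{t,1},\dots,y_{t,k}\}$ that defeats its current rule, and return reward zero. This fixes a sequence of decision sets. The learner plays only vectors $v_j$, so $\operatorname{rank}(X)\le k$.

Put $\theta^{(i)}=u_i-\Pi u_i$. Each $\theta^{(i)}$ has norm at most $1$ and is orthogonal to every played arm. The simulation is therefore the true noiseless run under each of these $k$ parameters. By (6), in every round,
$$\sum_{i=1}^ky_{t,i}^\top\theta^{(i)}\ge\sum_{i=1}^k\big(1-\|\Pi u_i\|_2^2-\|y_{t,i}-u_i\|_2\big)\ge k/4 .$$
Restore the factor $s$ and sum over $t$. The regret, averaged over $i$, is at least $sT/4$. So some $\theta^{(i)}$ has regret at least $sT/4$. ∎

### E.2 Proof of Proposition 1

We rescale the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Work in the first $h$ coordinates. Draw $\theta_\star$ uniformly from $\{\pm h^{-1/2}\}^h$, and use standard Gaussian noise.

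The first instance always offers $\{\pm\sqrt{h/T}\}^h$. The second offers $\pm(h/\sqrt T)e_i$ in round $t$, where $i\equiv t\pmod h$. Every arm has norm $h/\sqrt T\le1$, so $\|X\|_F=h$.

Flip one coordinate of $\theta_\star$. In the first instance, this changes the mean reward by $2/\sqrt T$ in each round. In the second, it changes the mean by $2\sqrt{h/T}$ in at most $2T/h$ rounds. In both cases, the Kullback–Leibler divergence between the two runs is at most $4$.

By the Bretagnolle–Huber inequality, each sign chosen by the learner is wrong with probability at least $e^{-4}/4$, averaged over $\theta_\star$. The first instance has $hT$ such signs, and each error costs $2/\sqrt T$. The second has $T$ signs, and each error costs $2\sqrt{h/T}$. ∎

### E.3 Proof of Corollary 3

For the upper bound, apply Theorem 4 with the schedule of Corollary 2. The failure event adds at most $2$ to the expected regret.

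For the lower bound, let $h_\star$ be the least $k\ge1$ with $\bar\rho_k\le k$.

Suppose $h_\star\le m$, so that $\bar\kappa_m\le2h_\star$. Apply Proposition 1 with $h=\max\{1,h_\star-1\}$, which is at most $\min\{d,\sqrt T\}$. The played matrix has $\rho_k(X)=0$ for $k\ge h$, and $\rho_k(X)\le h<\bar\rho_h\le\bar\rho_k$ for $1\le k<h$. So the instance is admissible, and its expected regret is $\Omega(h_\star\sqrt T)$.

Suppose instead that $h_\star>m$. Then $\bar\rho_m>m$, so $\bar\kappa_m\le2\bar\rho_m$. Apply Theorem 5 with $k=m$ and $s=\bar\rho_m/\sqrt T$. The played matrix has rank at most $m$ and Frobenius norm $\bar\rho_m$, so the instance is admissible. Its regret is at least $\bar\rho_m\sqrt T/4\ge\bar\kappa_m\sqrt T/8$. ∎
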